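\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,bm}

\newcommand{\ba}{\bm{a}}
\newcommand{\bt}{\bm{t}}
\newcommand{\cC}{\mathcal{C}}

\begin{document}
\title{Linear Single-Activity Contests with Equal Sharing of Prizes: A Short Proof of (PPAD$\cap$PLS)-Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Contests with Equal Sharing: A Short Completeness Proof}
\institute{}
\maketitle

\begin{abstract}
We consider simultaneous contests in which each player produces output along a single activity, the winning criteria and the costs or budgets are linear, and each contest splits a fixed prize equally among its winners. A theorem of Elkind, Ghosh, and Goldberg states that finding a mixed-strategy Nash equilibrium of such a game (to a precision given in binary) is (PPAD$\cap$PLS)-complete. We give a short proof of this theorem, for both the cost and the budget model. Like the original proof, ours starts from the results of Babichenko and Rubinstein on polytensor and congestion games. The original reduction builds five layers of contests and tracks the unwanted payoff terms from each layer to the next. We specify all the prizes by one formula and verify it with one inclusion--exclusion identity.

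\keywords{contest theory \and mixed-strategy Nash equilibrium \and computational complexity.}
\end{abstract}

\section{Introduction}
In a contest, strategic players spend resources in the hope of receiving a prize. Many contests do not rank their participants. They announce a standard, and everyone who meets it gets the same share of the prize. When several such contests run at once, a single investment may qualify a player for many of them, and what it earns her depends on how many rivals qualify too.

Think, for example, of news websites that each pick a specialty. Every group of readers divides its attention among the websites that cover its interests well enough, and one specialty may appeal to several groups. Elkind, Ghosh, and Goldberg~\cite{egg} model such situations using players (the websites), \emph{activities} (the specialties), and contests (the groups of readers). Their main theorem concerns the \emph{linear single-activity model}, where each player picks one activity and a level of output, and each contest has a fixed total prize. It says that computing a mixed-strategy Nash equilibrium (MNE) is as hard in this model as in arbitrary explicit congestion games.

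The obstacle to proving this is that the sharing rule is fixed. Hardness for congestion games is obtained from facilities that pay only when five given players \emph{all} use them~\cite{br}. A contest behaves in the opposite way: it pays as soon as \emph{one} player qualifies, and each winner gets less as others join. A reduction must assemble the first behavior from the second, using only non-negative prizes.

\subsection{Our Results}
We give a short proof that, in the linear single-activity model with costs or with budgets, it is (PPAD$\cap$PLS)-complete to find an $\epsilon$-MNE for $\epsilon$ given in binary (Theorem~\ref{thm:main}). The only result that we import is the theorem of Babichenko and Rubinstein~\cite{br}, which is also the starting point of~\cite{egg}.

The idea is as follows. Suppose that five players should each receive $u$ if they all choose their designated activities, and nothing otherwise. For each non-empty subset $T$ of the five, we create a contest that accepts the designated activities of the players in $T$, and give it the prize
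\[
    L+(-1)^{|T|-1}\,5u .
\]
If some player misses her designated activity, the terms involving $u$ cancel in pairs. If nobody does, they pay each player $5u\,(1-\frac42+\frac63-\frac44+\frac15)=u$. The large constant $L$ keeps the prizes positive. Since we create these contests for every joint choice of the five players, $L$ favors no activity over another.

This replaces the five prize formulas of~\cite{egg} and the successive computations of residual payoffs that accompany them. We also write out two routine steps that are left implicit there: membership in PPAD$\cap$PLS, and the treatment of approximate equilibria.

Section~\ref{sec:related} discusses earlier work, Section~\ref{sec:model} defines the model, and Section~\ref{sec:proof} contains the full proof.

\subsection{Related Work}\label{sec:related}
Simultaneous contests with equal sharing appear in the work of May et al.~\cite{may} and in the book of Vojnovi\'c~\cite{vojnovic}. The closest work to ours is that of Elkind et al.~\cite{egg}, whose Theorem~8 we reprove; see also the thesis of Ghosh~\cite{ghosh}. All our comparisons are with the arXiv version of~\cite{egg}. We retain several of its ideas: one activity per action, contests that accept at most five activities, additive constants as a substitute for negative prizes, and high costs that keep a player away from the activities of the others. Our contribution is the choice of prizes and its verification. These prizes differ from those in~\cite{egg} (see Remark~\ref{rem:compare}).

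The classes PLS and PPAD are due to Johnson et al.~\cite{jpy} and Papadimitriou~\cite{pap}, respectively. Daskalakis and Papadimitriou~\cite{dp} placed the computation of mixed equilibria of congestion games in a subclass CLS of their intersection, and Fearnley et al.~\cite{fghs} showed that CLS $=$ PPAD$\cap$PLS. Babichenko and Rubinstein~\cite{br} proved hardness for identical interest $5$-polytensor games, and embedded these games into congestion games using one facility for each payoff entry. Our reduction replaces each of these facilities by $31$ contests.

Recently, Anagnostides et al.~\cite{apy} proved that identical interest games remain hard when all interactions involve only two players. This offers another route to Theorem~\ref{thm:main}, on which only pairwise payoffs have to be simulated by contests. That route leaves the removal of the higher-order interactions to a much deeper theorem, whose proof builds on the hardness of KKT points of quadratic programs~\cite{qp} and of locally maximal cuts~\cite{sy}. Our argument needs none of these results: it is the same for five-player interactions as for two-player ones.

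The identity that we use (Lemma~\ref{lem:identity}) is a form of a classical fact from cooperative game theory. By inclusion--exclusion, a unanimity game is an alternating sum of duals of unanimity games, and taking Shapley values~\cite{shapley} on both sides gives the identity. Shapley values and expansions in unanimity games have been used to study potential games by Ui~\cite{ui} and cost sharing games by Gopalakrishnan et al.~\cite{gmw}. We prove the identity directly.

\section{Model and Mixed Nash Equilibrium}\label{sec:model}
We recall the linear single-activity model of~\cite{egg}. A game has a set of players $[n]=\{1,\ldots,n\}$, a finite set of activities $K$, and a finite set of contests $M$. An action is a pair $(\ell,x)$, which means producing output $x\ge0$ along activity $\ell\in K$ and nothing along the others.

Contest $j\in M$ has weights $w_{j,\ell}\ge0$ for $\ell\in K$ and a prize $V_j\ge0$. A player who plays $(\ell,x)$ \emph{wins} $j$ if $w_{j,\ell}\,x\ge1$. If $j$ has $r$ winners, each of them receives $V_j/r$. The model has two variants.
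\begin{itemize}
    \item \textbf{Cost.} Player $i$ has coefficients $c_{i,\ell}>0$ and may play any action $(\ell,x)$. Her utility $U_i$ is the total prize she receives minus $c_{i,\ell}\,x$.
    \item \textbf{Budget.} Player $i$ has coefficients $\beta_{i,\ell}>0$ and may play $(\ell,x)$ only if $\beta_{i,\ell}\,x\le1$. Actions cost nothing, and $U_i$ is the total prize she receives.
\end{itemize}
Utilities are extended to independent mixed strategies by taking expectations.

\begin{definition}[$\epsilon$-Mixed-Strategy Nash Equilibrium]
For $\epsilon\ge0$, a profile of mixed strategies $\mu=(\mu_i)_{i\in[n]}$ is an \emph{$\epsilon$-MNE} if $U_i(\mu_i',\mu_{-i})\le U_i(\mu)+\epsilon$ for each player $i$ and each of her mixed strategies $\mu_i'$.
\end{definition}

Equilibria of games with many players can involve irrational numbers, so we use the standard formulation of the search problem, as in~\cite{br}. To \emph{find an MNE} means the following: given a game with rational data and a rational $\epsilon>0$, all written in binary, output an $\epsilon$-MNE by listing the actions and probabilities of each player. Both reductions below also map exact equilibria to exact equilibria.

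\section{Single-Activity Games: A Short Proof of Completeness}\label{sec:proof}
This section proves the following theorem of Elkind et al.~\cite{egg}.

\begin{theorem}\label{thm:main}
Finding an MNE of a linear single-activity game is {\em (PPAD$\cap$PLS)}-complete, in the cost model as well as in the budget model.
\end{theorem}

The proof places these games between two classes whose complexity is known. We first define these classes.

\begin{definition}[Explicit Congestion Game]
There are $n$ players and a finite set of facilities. Each player has an explicit list of actions, which are sets of facilities. Each facility $f$ has a payoff table $p_f:[n]\to\mathbb{Q}$. A player's utility is the sum of $p_f(r_f)$ over the facilities $f$ in her action, where $r_f$ is the number of players who use $f$.
\end{definition}

\begin{definition}[Identical Interest $\kappa$-Polytensor Game]
There are $n\ge\kappa$ players with finite, non-empty, pairwise disjoint action sets $A_1,\ldots,A_n$. Each set $S\subseteq[n]$ of size $\kappa$ has a payoff table $u_S:A_S\to\mathbb{Q}$, where $A_S=\prod_{q\in S}A_q$. At the action profile $\ba$, player $i$ has utility $u_i(\ba)=\sum_{S\ni i}u_S(\ba_S)$, where $\ba_S=(a_q)_{q\in S}$.
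\end{definition}

\begin{theorem}[Babichenko and Rubinstein~\cite{br}]\label{thm:br}
Finding an MNE of an explicit congestion game is in {\em PPAD$\cap$PLS}. Finding an MNE of an identical interest $5$-polytensor game is {\em (PPAD$\cap$PLS)}-hard.
\end{theorem}

Let $\sigma_i(X)$ be player $i$'s share of a unit prize when the set of winners is $X$. That is, $\sigma_i(X)=1/|X|$ if $i\in X$, and $\sigma_i(X)=0$ otherwise. An alternating sum of these shares detects unanimity.

\begin{lemma}\label{lem:identity}
Let $S$ be a set of $\kappa$ players, let $i\in S$, and let $W\subseteq S$. Then
\[
    \sum_{\emptyset\neq T\subseteq S}(-1)^{|T|-1}\,\sigma_i(T\cap W)=
    \begin{cases}1/\kappa&\text{if }W=S,\\ 0&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
We may include $T=\emptyset$, since its term is zero. If there is a player $q\in S\setminus W$, then the terms for $T$ and $T\cup\{q\}$ cancel for every $T\subseteq S\setminus\{q\}$. If $W=S$, then grouping the sets $T\ni i$ by their size $r+1$ gives
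$\sum_{r=0}^{\kappa-1}\binom{\kappa-1}{r}\frac{(-1)^r}{r+1}=\int_0^1(1-z)^{\kappa-1}\,dz=1/\kappa$.
\qed\end{proof}

\begin{proof}[Theorem~\ref{thm:main}]
We treat the cost and budget models together. For hardness, let $\kappa=5$, and suppose that we are asked for a $\delta$-MNE of an identical interest $\kappa$-polytensor game.

\smallskip\noindent\textbf{Construction.}
We keep the $n$ players and take $K=A_1\cup\dots\cup A_n$ as the set of activities. Let $L=2n+\kappa\max_{S,\bt}|u_S(\bt)|$. For every set $S$ of $\kappa$ players, every $\bt\in A_S$, and every non-empty $T\subseteq S$, we create a contest $\cC(S,\bt,T)$. It has weight $1$ on the activities $t_q$ with $q\in T$, weight $0$ on all other activities, and prize
\begin{equation}\label{eq:prize}
    L+(-1)^{|T|-1}\,\kappa\,u_S(\bt).
\end{equation}
Every prize is at least $2n$. Let $P>1$ be the sum of all the prizes. Player $i$'s coefficient for activity $\ell$ ($c_{i,\ell}$ or $\beta_{i,\ell}$, depending on the model) is $1$ if $\ell\in A_i$ and $P$ otherwise. There are $2^\kappa-1$ contests per payoff entry, so the construction takes polynomial time.

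\smallskip\noindent\textbf{Utilities.}
Identify each $a_i\in A_i$ with the \emph{unit action} $(a_i,1)$ of player $i$. We claim that there are constants $\gamma_i$ such that
\begin{equation}\label{eq:same}
    U_i(\ba)=u_i(\ba)+\gamma_i\qquad\text{for all }i\in[n]\text{ and }\ba\in A_1\times\dots\times A_n.
\end{equation}
At the profile $\ba$, the set of winners of $\cC(S,\bt,T)$ is $T\cap W$, where $W=\{q\in S\mid a_q=t_q\}$. So player $i$ receives the fraction $\sigma_i(T\cap W)$ of the prize~\eqref{eq:prize}, which is zero unless $i\in S$. Fix $S\ni i$, and sum her shares of each of the two terms in~\eqref{eq:prize} over $T$ and $\bt$.
\begin{itemize}
    \item The first term contributes an amount independent of $\ba$, because each $W\subseteq S$ arises from exactly $\prod_{q\in S\setminus W}(|A_q|-1)$ tuples $\bt$, whatever $\ba$ is.
    \item The second term contributes $u_S(\ba_S)$, because by Lemma~\ref{lem:identity} the sum over $T$ is $u_S(\bt)$ if $\bt=\ba_S$ and zero otherwise.
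\end{itemize}
All unit actions have the same cost, so summing over $S\ni i$ proves~\eqref{eq:same}.

\smallskip\noindent\textbf{Equilibria.}
It remains to dispose of the other actions. Call an action $(\ell,x)$ of player $i$ \emph{proper} if $\ell\in A_i$ and $x\ge1$. We \emph{round} a proper action $(\ell,x)$ to $(\ell,1)$, and an improper action to some fixed unit action of $i$.

Whatever the others play, rounding a proper action preserves the set of contests won and does not raise the cost. Rounding an improper action gains the player at least $1$. Indeed, an improper action has utility at most $0$: either $x<1$ and it wins nothing, or $x\ge1$ and $\ell\notin A_i$, in which case it costs at least $P$ in the cost model and is not allowed in the budget model. A unit action wins some contest, so its utility is at least $2n/n-1=1$.

Let $\mu$ be an $\epsilon$-MNE. Let $\nu_i$ be the distribution of player $i$'s rounded action, and let $\pi_i$ be the probability that her action is improper. Then
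\begin{equation}\label{eq:round}
    U_i(\mu)+\pi_i\;\le\;U_i(\nu_i,\mu_{-i})\;\le\;U_i(\mu)+\epsilon,
\end{equation}
so $\pi_i\le\epsilon$ for every $i$. Hence, with probability at least $1-n\epsilon$, rounding the actions of $i$'s opponents changes no set of winners. Replacing $\mu_{-i}$ by $\nu_{-i}$ therefore changes the expected utility of any strategy of $i$ by at most $nP\epsilon$. Using~\eqref{eq:same}, this bound, and~\eqref{eq:round} in turn, we get for every $a_i\in A_i$
\begin{align*}
    u_i(a_i,\nu_{-i})-u_i(\nu)
    &= U_i(a_i,\nu_{-i})-U_i(\nu_i,\nu_{-i})\\
    &\le U_i(a_i,\mu_{-i})-U_i(\nu_i,\mu_{-i})+2nP\epsilon\\
    &\le U_i(a_i,\mu_{-i})-U_i(\mu)+2nP\epsilon\;\le\;(1+2nP)\,\epsilon.
\end{align*}
We choose $\epsilon=\delta/(1+2nP)$, which has polynomial bit length. Then $\nu$ is a $\delta$-MNE of the polytensor game, and it is computable from $\mu$ in polynomial time. Hardness follows from Theorem~\ref{thm:br}.

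\smallskip\noindent\textbf{Membership.}
Given any linear single-activity game, restrict each player to zero output and to those actions $(\ell,1/w_{j,\ell})$, with $w_{j,\ell}>0$, that she is allowed to play. Every allowed action can be lowered to one of these without changing the set of contests won or raising the cost. So an $\epsilon$-MNE of the restricted game is an $\epsilon$-MNE of the given game. The restricted game is an explicit congestion game of polynomial size: contest $j$ is a facility with $p_j(r)=V_j/r$, and each action of each player consists of the contests that it wins and a private facility whose payoff is minus its cost. Membership follows from Theorem~\ref{thm:br}.
\qed\end{proof}

\begin{remark}\label{rem:compare}
The prizes~\eqref{eq:prize} are not a closed form of those in the arXiv version of~\cite{egg}, and they also repair a slip in the calculation there. That calculation credits a two-activity contest as though it paid only when both of its activities are chosen. To see the effect, apply the three-player construction of~\cite[Section~4]{egg} to actions labeled $0$ and $1$, with $u_S(1,1,1)=1/3$ and all other entries zero. If her two opponents play $0$, a player is indifferent in the polytensor game. In the contest game, however, she receives $1$ from action $0$ and at least $2$ from action $1$. As the proof above shows, the theorem itself is unaffected.
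\end{remark}

\section{Conclusion and Future Work}
We reproved the (PPAD$\cap$PLS)-completeness of finding an MNE in linear single-activity games by writing an all-or-nothing payoff as an alternating sum of equal shares. As in~\cite{egg}, the hard instances rely on player-specific costs or budgets to give each player her own activities. It would be interesting to determine how many different types of players are needed for hardness, and whether similar identities yield short reductions for other rules of prize allocation.

\begin{thebibliography}{99}
\bibitem{apy} Anagnostides, I., Panageas, I., Yan, J.: The complexity of Nash equilibrium in network congestion and coordination games. arXiv:2609.33225 (2026)

\bibitem{br} Babichenko, Y., Rubinstein, A.: Settling the complexity of Nash equilibrium in congestion games. In: STOC (2021). arXiv:2012.04327

\bibitem{dp} Daskalakis, C., Papadimitriou, C.H.: Continuous local search. In: SODA (2011)

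\bibitem{egg} Elkind, E., Ghosh, A., Goldberg, P.W.: Simultaneous contests with equal sharing allocation of prizes: Computational complexity and price of anarchy. In: SAGT (2022). arXiv:2207.08151

\bibitem{fghs} Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS $=$ PPAD $\cap$ PLS. In: STOC (2021)

\bibitem{qp} Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. In: STOC (2024)

\bibitem{ghosh} Ghosh, A.: Contests: Equilibrium Analysis, Design and Learning. DPhil thesis, University of Oxford (2024)

\bibitem{gmw} Gopalakrishnan, R., Marden, J.R., Wierman, A.: Potential games are necessary to ensure pure Nash equilibria in cost sharing games. Mathematics of Operations Research \textbf{39}(4) (2014). arXiv:1402.3610

\bibitem{jpy} Johnson, D.S., Papadimitriou, C.H., Yannakakis, M.: How easy is local search? Journal of Computer and System Sciences \textbf{37}(1), 79--100 (1988)

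\bibitem{may} May, A., Chaintreau, A., Korula, N., Lattanzi, S.: Filter \& follow: How social media foster content curation. In: SIGMETRICS (2014)

\bibitem{pap} Papadimitriou, C.H.: On the complexity of the parity argument and other inefficient proofs of existence. Journal of Computer and System Sciences \textbf{48}(3), 498--532 (1994)

\bibitem{sy} Sch\"affer, A.A., Yannakakis, M.: Simple local search problems that are hard to solve. SIAM Journal on Computing \textbf{20}(1), 56--87 (1991)

\bibitem{shapley} Shapley, L.S.: A value for $n$-person games. In: Contributions to the Theory of Games II, pp. 307--317. Princeton University Press (1953)

\bibitem{ui} Ui, T.: A Shapley value representation of potential games. Games and Economic Behavior \textbf{31}(1), 121--135 (2000)

\bibitem{vojnovic} Vojnovi\'c, M.: Contest Theory: Incentive Mechanisms and Ranking Methods. Cambridge University Press (2015)
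\end{thebibliography}

\end{document}
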